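# Under Randomized ETH, Efficiently Learning log-term DNF by DNF Formulas Needs Nearly Quadratically Many Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-term DNF formula can be fitted to data in two obvious ways. Exhaustive search yields $k$ terms. Greedy covering is much faster, but yields about $k\ln(1/\varepsilon)$ terms at error $\varepsilon$. Assuming the randomized Exponential Time Hypothesis (ETH), we show that for $k=\log n$ and $\varepsilon=1/n$ there is essentially nothing in between. For every $\eta>0$, no algorithm learns $\log n$-term DNF formulas to error $1/n$ by DNF hypotheses with $(\log n)^{2-\eta}$ terms in time $n^{(\log n)^{1-\eta}}$. This holds under the uniform distribution, with membership queries and with two-sided error.

Both exponents are optimal: $\mathcal O(\log^2 n)$ terms can be found in polynomial time with membership queries, and $\log n$ terms in time $n^{\mathcal O(\log n)}$ from positive samples alone. The underlying reduction also applies to DNF minimization. Under the same hypothesis, for truth tables of functions with $n$ variables and $k=n^c$ terms, where $c\ge1$ is a rational constant, a factor $n^{1-\eta}$ cannot be achieved in time $2^{(nk)^{1-\eta}}$.

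**Keywords:** algorithmic learning, proper learning, log-term DNF formulas, DNF minimization, hardness of approximation

## 1 Introduction

A short DNF formula is useful because one can read it and can easily generate objects that satisfy it. A learner that has to deliver these benefits must output a DNF formula, and a short one. This paper asks how short the output of an efficient learner can be.

In Valiant's distribution-free model [26], learning $k$-term DNF formulas with $k$ terms is NP-hard already for constant $k$ [24]. Liśkiewicz, Lutter, and Reischuk [22] showed that this difficulty disappears for *$q$-bounded* distributions, in which any two probabilities differ by a factor of at most $q$. For every fixed $k$ they gave a polynomial-time learner that

- (a) sees only satisfying assignments,
- (b) is proper, i.e. outputs at most $k$ terms,
- (c) has no false positives, and
- (d) misses at most an $\varepsilon$-fraction of the probability of the target.

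They also showed that unrestricted DNF formulas cannot be learned efficiently in this way. The one case left open in their classification is that of *log-term* formulas, where $k=\log n$.

This case is special. A $k$-term formula has fewer than $2^k$ maximal monomials (prime implicants), so for $k=\log n$ there are only polynomially many candidate terms. The learner in [22] ends by trying all $k$-subsets of its candidates, which takes about $2^{k^2}$ steps. Greedy selection takes polynomial time, but at error $1/\mathrm{poly}(n)$ it guarantees only $\mathcal O(k^2)$ terms. One might hope for a faster proper selection. Failing that, one might hope for a compromise, such as $10k$ or $k^{1.5}$ terms in much less time than exhaustive search.

### 1.1 Our Contribution

Our main result is that, under randomized ETH, there is no such compromise. At error $1/n$, finding $k^{2-\eta}$ terms for a log-term target is almost as expensive as finding $k$ terms (Theorem 2). The bound holds for the uniform distribution, even if conditions (a) and (c) are dropped and membership queries are allowed. In particular, under this hypothesis the open case of [22] has a negative answer. For every rational constant $c>1/2$, the theorem gives a corresponding superpolynomial bound for $(\log n)^c$-term targets.

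The proof is a reduction from 3-SAT (Theorem 1). In its basic case, a formula with $N$ clauses is mapped to a total function of about $\sqrt N$ variables. If the formula is satisfiable, about $\sqrt N$ terms suffice for this function. Otherwise almost $N$ terms are needed. Two quantities are nearly extremal here at once. The short DNF has about as many bits as a satisfying assignment, and the gap is about the ratio guaranteed by the greedy algorithm.

Two simple learners show that the exponents for log-term formulas cannot be improved (Theorem 3). Both need only polynomially many samples in this case. Table 1 gives a summary.

| terms in the hypothesis | sufficient time | insufficient time, even with membership queries |
|---|---|---|
| $\log n$ (proper) | $n^{\mathcal O(\log n)}$, positive samples only | $n^{(\log n)^{1-\eta}}$ |
| $(\log n)^{2-\eta}$ | $n^{\mathcal O(\log n)}$, positive samples only | $n^{(\log n)^{1-\eta}}$ |
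| $\mathcal O(\log^2 n)$ | $n^{\mathcal O(1)}$, with membership queries | |

Table 1: Learning log-term DNF formulas under the uniform distribution to error $1/n$, for any constant $0<\eta<1$. The upper bounds are from Theorem 3. The lower bounds are from Theorem 2 and assume randomized ETH.

### 1.2 Related Work

Blum and Rudich [6] learn $k$-term DNF formulas from membership and equivalence queries in time $\mathrm{poly}(n,2^k)$. Alman, Nadimpalli, Patel, and Servedio [3] have reduced this to $\mathrm{poly}(n)\,2^{\tilde{\mathcal O}(\sqrt k)}$. Neither learner is proper. Proper learning with these queries takes polynomial time for $k=\mathcal O(\sqrt{\log n})$ [7]. Hellerstein and Raghavan [15] proved that polynomially many queries suffice for proper learning if $k=\log n$, and do not suffice if $k=(\log n)^{3+\eta}$. Their positive result does not give polynomial running time.

The hardness results for DNF hypotheses in [1, 20, 24] use distributions constructed by the reduction. For minimization from a truth table on $n$ variables, Allender et al. [2] and Feldman [11] proved hardness of approximation within $n^{\gamma}$ for some $\gamma>0$. Khot and Saket [19] obtained the factor $n^{1-\eta}$. These three reductions produce the table in polynomial or quasi-polynomial time. Unless NP has quasi-polynomial algorithms, such reductions cannot reach $k=n^{\mathcal O(1)}$, because there exhaustive search is quasi-polynomial in the size of the table. For log-term formulas we need $k=\mathcal O(n)$.

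Our construction uses several known ideas.

- The counting argument in Lemma 1 combines interpolation as in [14] with Kopparty's power series method for multiplicity codes [21]. Kalev and Ta-Shma [17] proved closely related expansion bounds. We need in addition that the list can be certified in almost linear time, which we obtain from [18].
- Identifying a member of a list by its values at random points goes back to local list decoding [25].
- Taking as elements to be covered the certificates that given lists contain no solution is an idea we recall from work of Guruswami and Ren on parameterized set cover [13].
- Replacing a variable by the XOR of two variables is standard in proof complexity [5].

Gimpel's classical passage from partial to total functions (see [2]) spends a term on every unspecified point. This is far too expensive here, and Proposition 3 replaces it.

Section 2 fixes the model and states the results we cite. Section 3 presents the reduction and the lower bounds, which are proved in Sections 4 to 6. Section 7 contains the learners, and Section 8 lists what remains open.

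## 2 Preliminaries and Definitions

Logarithms are to base 2. For a formula $\varphi$ let $\mathtt{sat}(\varphi)$ be its set of satisfying assignments. A $k$-term DNF formula is a disjunction of at most $k$ monomials. We write $\mathtt{dnf}(f)$ for the least number of terms in a DNF formula for $f$. A monomial $M$ is an *implicant* of $\varphi$ if $\mathtt{sat}(M)\subseteq\mathtt{sat}(\varphi)$. It is *maximal* if deleting any literal destroys this property. A CNF formula *describes* a set $Z$ if $Z$ is the projection of its satisfying assignments to a designated tuple of variables.

For the lower bounds we give the learner as much help as possible.

**Definition 1.** *A* uniform-distribution learner with queries *may ask for values of the target $\varphi$ and may draw uniform samples from $\varphi^{-1}(1)$ and from $\varphi^{-1}(0)$. It learns to error $\varepsilon$ with $K$ terms if, with probability at least $2/3$, it outputs a $K$-term DNF formula that differs from $\varphi$ on at most $\varepsilon 2^n$ assignments.*

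A learner with properties (a)–(d) is a special case, since its absolute error is at most its relative error.

We use *randomized ETH* in the following form, which follows from the usual one by sparsification [16]: no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $2^{o(N)}$.

**Fact 1 (Dinur [10]).** *There are a constant $\zeta>0$ and a polynomial-time map from 3-CNF formulas $F_0$ with $N_0$ clauses to 3-CNF formulas $F$ with $N_0(\log N_0)^{\mathcal O(1)}$ clauses such that the following holds. If $F_0$ is satisfiable, so is $F$. Otherwise every assignment falsifies at least a $2\zeta$-fraction of the clauses of $F$.*

**Fact 2 (Gurevich and Shelah [12], Cook [8]).** *Fix a nondeterministic random access machine. Given an input length and a time bound $T$ that is at least this length, one can construct in time $T^{\mathcal O(1)}$ a CNF formula that describes the inputs accepted within time $T$. It has $T(\log T)^{\mathcal O(1)}$ variables and clauses.*

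**Fact 3 (Kedlaya and Umans [18]).** *Let $r$ and $\delta>0$ be constants and $p$ a prime. A polynomial over $\mathbb F_p$ in $r$ variables with individual degrees below $\beta$ can be evaluated at $\beta^r$ given points in time $\mathcal O(\beta^{r(1+\delta)}\log^2p)$.*

## 3 The Main Reduction

The reduction depends on integer constants $m$ and $e$ with $7\le e\le m/2$. Given $F_0$, compute $F$ by Fact 1. Let $b$ be the least power of two such that $b^{m^2}$ is at least $N_0$ and at least the numbers of clauses and variables of $F$. Put

$$H=b^m,\qquad N=H^m,\qquad Q=H^e .$$

Then $N\le N_0(\log N_0)^{\mathcal O(1)}$ and $Q\le N/Q$. Repeat the clauses of $F$ cyclically until there are exactly $N$, each written with three literals. If $F$ is unsatisfiable, every assignment still falsifies at least $\zeta N$ clauses.

Throughout, $b$ is assumed to be sufficiently large in terms of $m$. The exponent in $H^{\mathcal O(1)}$ is always an *absolute* constant. Since $H=N^{1/m}$, such factors become negligible for large $m$.

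We aim at a function of about $Q$ variables that needs either about $N/Q$ terms or about $N$ terms. There are three obstacles.

1. A hypothesis that is almost $Q$ times too large can offer almost $Q$ alternatives for every symbol of a proof that $F$ is satisfiable. If $F$ is unsatisfiable, all these alternatives must be *refuted* together. The refutation has to be checkable in time about $Q$, since the check will be part of the target.
2. Each term of the target must store about $Q$ symbols of the proof, although a symbol has about $Q$ possible values and there are only about $Q$ variables.
3. The function must be total, and we must be able to evaluate it without knowing a satisfying assignment of $F$.

Section 4 deals with the first obstacle and Section 5 with the other two. The steps are listed as Algorithm 1.

**Algorithm 1:** `Reduce`$(F_0,m,e)$

**Input:** a 3-CNF formula $F_0$
**Output:** a circuit for a Boolean function $f$

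1. Compute $F$ and the parameters $b,H,N,Q$.
2. Choose the random shifts of Section 5. They fix an encoding of the refutations for $F$ as a set $Z$ of Boolean vectors.
3. Construct a CNF formula $\Phi$ that describes $Z$ (Lemma 2).
4. Return a circuit for the function $f$ of Proposition 3, with $d=\log N$.

For suitable $m$ and $e$ this gives the following.

**Theorem 1.** *Let $c\ge1$ be rational and $0<\eta<1$. There is a randomized polynomial-time algorithm that maps every 3-CNF formula $F_0$ with a sufficiently large number $N_0$ of clauses to a circuit for a function $f:\{0,1\}^n\to\{0,1\}$ such that, with $k=\lceil n^c\rceil$,*

1. *$N_0\le nk\le N_0^{1+\eta}$,*
2. *if $F_0$ is satisfiable, then $\mathtt{dnf}(f)\le k$ with probability at least $9/10$,*
3. *if $F_0$ is unsatisfiable, then always $\mathtt{dnf}(f)>k\,n^{1-\eta}$.*

**Corollary 1.** *Assume randomized ETH, and let $c\ge1$ be rational, $0<\eta<1$ and $k=\lceil n^c\rceil$. No bounded-error randomized algorithm, given the truth table of a $k$-term DNF formula on $n$ variables, finds an equivalent DNF formula with at most $k\,n^{1-\eta}$ terms in time $2^{(nk)^{1-\eta}}$.*

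In comparison, greedy covering finds $kn$ terms in time $2^{\mathcal O(n)}$, and exhaustive search finds $k$ terms in time $2^{\mathcal O(nk)}$.

**Theorem 2.** *Assume randomized ETH. Let $c>1/2$ be rational, $0<\eta<1$, $k=\lceil(\log n)^c\rceil$ and $\lambda=\min\{k,\log n\}$. No uniform-distribution learner with queries learns $k$-term DNF formulas on $n$ variables to error $1/n$ with $k\lambda^{1-\eta}$ terms in time*

$$n^{\mathcal O(1)}\cdot 2^{(k\lambda)^{1-\eta}} .$$

Table 1 uses $c=1$, with $\eta/2$ in place of $\eta$. Equivalence queries can be simulated by sampling [4]. Hence the bound also holds for exact learning with membership and equivalence queries, provided that all hypotheses are DNF formulas of the stated size.

## 4 Refuting Short Lists

We begin with the algebraic tool. Fix a prime $p$ and positive integers $r,\beta,\Delta$. The *jet* of $g\in\mathbb F_p[T]$ at $t$ is

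$$\mathtt{jet}_t(g)=\big(g(t),g'(t),\dots,g^{(r-1)}(t)\big).$$

For $S\subseteq\mathbb F_p^r$, let $\mathtt{Sol}(S)$ be the set of all $g$ of degree at most $\Delta$ with $\mathtt{jet}_t(g)\in S$ for every $t\ne0$. A nondeterministic machine *computes* a value if some run does not abort and every such run outputs that value.

**Lemma 1.** *Let $r$ be constant, $r\beta\Delta<p-1$ and $|S|<\beta^r$. Then $|\mathtt{Sol}(S)|\le p^2|S|$. Moreover, $\mathtt{Sol}(S)$ can be computed nondeterministically in time $\mathcal O(\beta^rp^{C_0})$, where $C_0$ does not depend on $r$.*

*Proof.* Since $|S|<\beta^r$, some nonzero polynomial $G_0(Y_0,\dots,Y_{r-1})$ with individual degrees below $\beta$ vanishes on $S$. As long as $G_i$ is not constant, let $G_{i+1}$ be its partial derivative with respect to the occurring variable of largest index. This derivative is nonzero because $\beta<p$. After fewer than $r\beta$ steps we reach a nonzero constant.

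Let $g\in\mathtt{Sol}(S)$ and write $G_i[g]=G_i(g,g',\dots,g^{(r-1)})$. These univariate polynomials have degree less than $p-1$. The polynomial $G_0[g]$ has $p-1$ roots and so is zero. Hence there are an index $i$ and an element $t\neq0$ with

$$G_i[g]=0\qquad\text{and}\qquad G_{i+1}(\mathtt{jet}_t(g))\ne0 .$$

We claim that $i$, $t$ and $\mathtt{jet}_t(g)$ determine $g$. Write $g=\sum_l c_l(T-t)^l$. The jet gives $c_0,\dots,c_{r-1}$. Let $Y_j$ be the last variable occurring in $G_i$. For $r\le l\le\Delta$, let $g_l$ be the part of the sum with exponents below $l$. Modulo $(T-t)^{l-j+1}$, the derivatives of $g$ and $g_l$ of order less than $j$ agree. Their derivatives of order $j$ differ by $\frac{l!}{(l-j)!}c_l(T-t)^{l-j}$. As $l-j\ge1$, Taylor expansion gives

$$0\equiv G_i[g_l]+G_{i+1}(\mathtt{jet}_t(g))\,\frac{l!}{(l-j)!}\,c_l\,(T-t)^{l-j}\pmod{(T-t)^{l-j+1}}. \tag{1}$$

The factor in front of $c_l$ is nonzero because $l<p$. Thus (1) determines $c_l$ from the earlier coefficients. The claim follows, and $|\mathtt{Sol}(S)|\le r\beta p|S|\le p^2|S|$.

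The machine guesses $G_0$ and checks that it is nonzero and vanishes on $S$. For each pair $(i,t)$ it runs the recurrence (1) simultaneously for all jets in $S$ at which $G_{i+1}$ is nonzero. It obtains the polynomials $G_i[g_l]$ by evaluating them at all $p$ field elements and interpolating. In total this takes $\mathcal O(p^4)$ evaluations of some $G_i$ on a batch of at most $|S|$ points. By Fact 3 with $\delta=1/r$, a batch costs $\mathcal O(\beta^{r}p\log^2p)$. Finally, the machine keeps the candidates that satisfy the definition of $\mathtt{Sol}(S)$, using a sorted copy of $S$. All work outside the batches takes time $p^{\mathcal O(1)}$ per element of $S$. □

We use the lemma with two sets of parameters.

**The outer code.** Let $u=3m^2$, and let $p$ be a prime with $b^2H<p\le2b^2H$. Take $r=me$, $\beta=b$ and $\Delta=umH$. Then $\beta^r=Q$ and $r\beta\Delta<p-1$. Let $V=\mathbb F_p^m$, and identify the variables of $F$ with distinct points of the grid $\{0,\dots,H-1\}^m\subseteq V$. A *label* is an $m$-variate polynomial over $\mathbb F_p$ of total degree less than $r$. It is written with $\ell=\mathcal O(\log b)$ bits.

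**The inner code.** Let $p'$ be a prime with $eH\ell+1<p'\le4eH\ell$. We apply Lemma 1 with $(p',e,H,\ell)$ in place of $(p,r,\beta,\Delta)$, so its size bound is again $H^e=Q$. For a label $\pi$, let $g_\pi\in\mathbb F_{p'}[T]$ have the bits of $\pi$ as coefficients. The inner jets form the additive group $\Sigma=\mathbb F_{p'}^e$, whose elements we call *colours*.

For large $b$ we have

$$p,p'\le H^2,\qquad N\le|V|\le NH^3,\qquad Q\le|\Sigma|\le QH .$$

Put $\rho=Q/H^7$ and $J=\lceil(u\ln p+2)/\zeta\rceil$.

**Definition 2.** *A* test *consists of distinct nonzero $t_1,\dots,t_u\in\mathbb F_p$, points $a_1,\dots,a_u\in V$, and a sequence of $J$ clauses of $F$. For a variable $y$ of $F$, let $\gamma_y:\mathbb F_p\to V$ be the polynomial curve of degree at most $u$ with $\gamma_y(0)=y$ and $\gamma_y(t_j)=a_j$ for all $j$.*

*The test has one* slot *for each pair of a literal occurrence in its clauses and an element $t\ne0$. If $y$ is the variable of the literal, the* point *of this slot is $\gamma_y(t)$.*

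There are $s=3J(p-1)\le H^2$ slots. We denote their points by $v_1,\dots,v_s$. Suppose that each slot $i$ is given a set $S_i\subseteq\Sigma$ of at most $\rho$ colours. We decode these sets in two steps.

1. Slot $i$ receives all labels $\pi$ with $g_\pi\in\mathtt{Sol}(S_i)$ in the inner code. There are at most $H^4\rho$ of them.
2. Consider a literal occurrence with curve $\gamma$. For every $t\ne0$ and every label $\pi$ received by the corresponding slot, take the outer jet at $t$ of $\pi(\gamma(T)-\gamma(t))$. This gives a set $S$ of at most $H^6\rho<Q$ jets. The *list* of the occurrence is $\mathtt{Sol}(S)$ in the outer code. It has at most $p^2Q\le N$ members.

The *key* of a list member $g$ is $(g(t_1),\dots,g(t_u))$.

**Definition 3.** *A key $\kappa\in\mathbb F_p^u$* passes *if each of the $J$ clauses has a literal whose list contains some $g$ with key $\kappa$ such that $g(0)$ is the Boolean value that makes the literal true. A* refutation *is a test together with sets $S_1,\dots,S_s$ of size at most $\rho$ for which no key passes.*

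**Proposition 1.**

*a) If $F$ is satisfiable, there are sets $E_v\subseteq\Sigma$, $v\in V$, of size at most $H^2$ such that every refutation has a slot $i$ with $E_{v_i}\not\subseteq S_i$.*

*b) If $F$ is unsatisfiable and the sets $A_v\subseteq\Sigma$ satisfy $\sum_{v\in V}|A_v|\le NQ/H^{10}$, then there is a refutation with $S_i=A_{v_i}$ for all $i$.*

*Proof.* a) Extend a satisfying assignment to a polynomial $P$ on $V$ with individual degrees below $H$. Let the label $\pi_v(X)$ be the part of $P(v+X)$ of total degree less than $r$. Let $E_v$ be the set of inner jets of $g_{\pi_v}$ at the nonzero elements of $\mathbb F_{p'}$.

Suppose that $E_{v_i}\subseteq S_i$ for all $i$. Then slot $i$ receives $\pi_{v_i}$. If $\gamma(t)=v$, then $P(\gamma(T))$ and $\pi_v(\gamma(T)-v)$ agree modulo $(T-t)^r$, so they have the same jet at $t$. Moreover, $P\circ\gamma$ has degree at most $\Delta$. Thus the list of every literal occurrence contains the corresponding polynomial $P\circ\gamma_y$. The key $(P(a_1),\dots,P(a_u))$ passes, so we do not have a refutation.

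b) Call $v$ *heavy* if $|A_v|>\rho$. At most $N/H^3$ points are heavy. For the analysis, replace their sets by the empty set. Decoding with the resulting sets assigns to every curve $\gamma$ a list $L(\gamma)$ that depends only on $\gamma$.

Choose a test uniformly at random. For fixed $y$ and $t_1,\dots,t_u$, the tuples $(a_1,\dots,a_u)$ correspond bijectively to the curves of degree at most $u$ with $\gamma(0)=y$. Hence $\gamma_y$ is uniform among these curves and is independent of $(t_1,\dots,t_u)$. We bound the probabilities of three events.

*Some slot has a heavy point.* The point of each slot is uniform in $V$. So this has probability at most $s/H^3\le1/H$.

*Two members of one of the $3J$ lists have the same key.* Two distinct polynomials of degree at most $\Delta$ have the same key with probability at most $(\Delta/(p-1))^u\le b^{-u}=N^{-3}$. A list has at most $N^2$ pairs. So this has probability at most $3J/N$.

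*Some key passes although the second event does not occur.* Fix all $t_j$ and $a_j$, and a key $\kappa$. Define an assignment to all variables of $F$ as follows. If $L(\gamma_y)$ has exactly one member $g$ with key $\kappa$, and $g(0)\in\{0,1\}$, give $y$ the value $g(0)$. Otherwise give it the value 0. This assignment does not depend on the clauses of the test. If $\kappa$ passes and the second event does not occur, it satisfies all $J$ of them. A union bound over the keys gives probability at most $p^u(1-\zeta)^J<1/4$.

Thus some test avoids all three events. Its slots carry the original sets $A_{v_i}$, and no key passes. □

## 5 From Refutations to a Total Function

Proposition 1 gives a gap in the number of pairs (point, colour). We first pack up to $Q$ such pairs into one monomial. Storing $Q$ colours in a monomial, with one variable per possible colour, would take $Q^2$ variables. Instead, a monomial will store one colour and the binary addresses of $Q$ points that use it. Random shifts make all colours about equally popular.

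Let $B$ be the least power of two with $BQ^2\ge|V|$. Reading $v\in V$ as an integer, we identify it with a triple $(\mathrm{bl}(v),\mathrm{col}(v),\mathrm{row}(v))$. There are $B$ possible blocks, $Q$ columns and $Q$ rows. For every row $a$ choose a shift $\sigma_a\in\Sigma$ uniformly and independently.

**Definition 4.** *A* bundle *$(j,\chi,\alpha)$ consists of a block $j$, a colour $\chi$, and a map $\alpha$ from columns to rows. It* contains *the pairs $(v,\chi+\sigma_{\mathrm{row}(v)})$ for all $v\in V$ with $\mathrm{bl}(v)=j$ and $\mathrm{row}(v)=\alpha(\mathrm{col}(v))$.*

For each slot we introduce Boolean variables, grouped into *fields*:

- one field with a variable for every colour,
- for each bit of a block number, a field of two variables, one for each value of the bit,
- for each column and each bit of a row number, another such field of two variables.

Altogether there are $L=QH^{\mathcal O(1)}$ variables. A *selector* is a conjunction of unnegated variables that takes exactly one variable from every field of one slot. The selectors of a slot correspond bijectively to the bundles.

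A refutation is encoded as a vector $z\in\{0,1\}^L$. In slot $i$ the variables are set as follows.

- The variable of colour $\chi$ is 1 iff $\chi+\sigma_{\mathrm{row}(v_i)}\notin S_i$.
- In the block fields, exactly the variables that spell $\mathrm{bl}(v_i)$ are 1.
- In the fields of column $\mathrm{col}(v_i)$, exactly the variables that spell $\mathrm{row}(v_i)$ are 1.
- In the fields of all other columns, both variables are 1.

By construction we have:

> $(*)$ A selector of slot $i$ is satisfied by $z$ iff its bundle contains a pair $(v_i,\chi')$ with $\chi'\notin S_i$.

Let $Z$ be the set of encodings of all refutations. Let $\mathtt{cov}(Z)$ be the least number of selectors such that every $z\in Z$ satisfies one of them.

**Proposition 2.** *If $F$ is satisfiable, then $\mathtt{cov}(Z)\le H^9N/Q$ with probability at least $9/10$. If $F$ is unsatisfiable, then $\mathtt{cov}(Z)>N/H^{10}$ for all shifts.*

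*Proof.* Let $F$ be satisfiable and take the sets $E_v$ of Proposition 1. Fix a block, a column and a colour $\chi$. Count the points $v$ in this block and column with $\chi+\sigma_{\mathrm{row}(v)}\in E_v$. These points have distinct rows, so the count is a sum of independent indicators. Its mean is at most $QH^2/|\Sigma|\le H^2$. By the Chernoff bound it reaches $6H^2$ with probability at most $2^{-6H^2}$. There are $N^{\mathcal O(1)}$ such counts, so with probability at least $9/10$ all are below $6H^2$.

In that case take $6H^2$ bundles for every block and colour. In each column, the $l$-th bundle picks the row of the $l$-th counted point, or any row if there is no such point. Together these bundles contain every pair $(v,\chi')$ with $\chi'\in E_v$.Take their selectors in all $s$ slots. By Proposition 1a) and $(*)$ they cover $Z$. Since $B\le2NH^3/Q^2$, their number is at most $6H^2B|\Sigma|s\le H^9N/Q$.

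Now let $F$ be unsatisfiable and consider at most $N/H^{10}$ selectors. Let $A_v$ be the set of colours paired with $v$ in one of their bundles. A bundle contains at most $Q$ pairs, so Proposition 1b) applies. By $(*)$, the resulting refutation satisfies none of the selectors. □

It remains to force an arbitrary DNF formula to use selectors. Call a vector *dead* if every slot has a field in which all variables are 0. A dead vector satisfies no selector. No vector in $Z$ is dead, because $\rho<|\Sigma|$.

We would like to accept $Z$ and to reject the dead vectors. All other inputs should be accepted cheaply, by terms that detect a violated clause of a CNF formula. The danger is that the auxiliary variables of this formula reveal whether a vector is dead. We prevent this by using several independently masked copies.

**Proposition 3.** *Let $\Phi$ be a CNF formula with $n_\Phi$ variables and $k_\Phi$ clauses that describes $Z$, and let $d\ge1$. In time polynomial in $d$ and the size of $\Phi$ one can construct a circuit for a function $f$ of $n_\Phi+\mathcal O(dL)$ variables with*

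$$\min\{2^d,\mathtt{cov}(Z)\}\;\le\;\mathtt{dnf}(f)\;\le\;\mathtt{cov}(Z)+k_\Phi+\mathcal O(dL).$$

*Proof.* The predicate "$z'=z$ or $z'$ is dead" has a circuit of size $\mathcal O(L)$. Express it as a 3-CNF formula with one auxiliary variable per gate. Replace every auxiliary variable by the XOR of two new variables, and expand each clause into at most eight clauses. Call the result $\Psi(z,z',w)$, where $w$ denotes the new variables. It has $\mathcal O(L)$ variables and clauses, and some $w$ satisfies it iff the predicate holds.

Let $y$ denote the variables of $\Phi$ and $z(y)$ the designated tuple. With fresh variables $z^1,w^1,\dots,z^d,w^d$ put

$$\Xi=\Phi(y)\wedge\bigwedge_{j=1}^d\Psi(z(y),z^j,w^j).$$

Define $f$ to be 0 iff $\Xi$ holds and at least one $z^j$ is dead.

*Upper bound.* Take the negations of all clauses of $\Xi$. For every selector $M$ of an optimal cover, add the monomial $M(z^1)\wedge\dots\wedge M(z^d)$. If $\Xi$ fails, this formula and $f$ are both 1. If $\Xi$ holds and some $z^j$ is dead, both are 0. In the remaining case every $z^j$ equals $z(y)\in Z$, and both are 1.

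*Lower bound.* Consider a DNF formula for $f$ with fewer than $2^d$ terms. Call a term *wide* if it contains a variable from each of $w^1,\dots,w^d$. For any other term $M$, let $j(M)$ be the first $j$ such that $M$ contains no variable of $w^j$. If there is a slot in which $M$ contains an unnegated variable of $z^{j(M)}$ from every field, fix a selector $\hat M$ made of such variables. We show that the selectors $\hat M$ cover $Z$.

Let $z\in Z$. Choose $y\in\mathtt{sat}(\Phi)$ with $z(y)=z$, and put $z^1=\dots=z^d=z$. Split every gate value into two XOR-shares uniformly and independently. Each resulting assignment satisfies $f$. A single share is uniform and the copies are independent, so a wide term is satisfied with probability at most $2^{-d}$. Hence one of these assignments satisfies no wide term. It therefore satisfies a term $M$ that is not wide. Let $j=j(M)$.

Suppose that every slot of $z^j$ has a field from which $M$ contains no unnegated variable. Set these fields to 0, which makes $z^j$ dead, and adjust $w^j$ so that $\Xi$ holds again. The new assignment still satisfies $M$, but $f$ is 0 on it. This is a contradiction. So $\hat M$ is defined. Its variables occur unnegated in $M$, and thus $\hat M(z)=1$. □

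## 6 The Complexity and Correctness of `Reduce`

The formula $\Phi$ must have access to all $N$ clauses of $F$, although it may have only about $N/Q$ clauses itself. Long clauses make this possible.

**Lemma 2.** *In polynomial time one can construct a CNF formula $\Phi$ that describes $Z$ and has $QH^{\mathcal O(1)}$ variables and $(N/Q)H^{\mathcal O(1)}$ clauses.*

*Proof.* Consider a nondeterministic machine whose input consists of the parameters, the shifts, a vector $z$, and the descriptions of $J$ clauses. It guesses the remaining parts of a test and sets $S_i$ of size at most $\rho$, and checks that $z$ is their encoding. It computes all lists by $s+3J$ applications of Lemma 1. For each clause it collects the keys that are acceptable for this clause in the sense of Definition 3. By sorting, it checks that these $J$ sets have no common element.

This takes time $QH^{\mathcal O(1)}$. Apply Fact 2, and fix the parameters and shifts by unit clauses. We obtain $QH^{\mathcal O(1)}$ variables and clauses.

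It remains to ensure that each of the $J$ descriptions is a clause of $F$. Arrange the descriptions of all clauses of $F$ in a table $\tau$ with $Q$ rows and $N/Q$ columns. Each entry has $\mathcal O(\log N)$ bits. For an input description $o$, introduce binary indices $I$ and $I'$ for a row and a column, and a variable $\xi_a$ for every row $a$. Add

$$\xi_a\rightarrow(I=a)\qquad\text{and}\qquad (I'=a')\wedge(o_l=\theta)\;\rightarrow\bigvee_{a:\ \tau(a,a')_l=\theta}\xi_a$$

for all rows $a$, columns $a'$, bit positions $l$ and $\theta\in\{0,1\}$. An implication of the first kind is a conjunction of $\log Q$ clauses. One of the second kind is a single clause.

Only $\xi_I$ can be true, so these clauses force $o=\tau(I,I')$. Conversely, if this equation holds, they are satisfied by making exactly $\xi_I$ true. Each of the $J$ descriptions costs $Q+\log N$ new variables and $\mathcal O((Q+N/Q)\log N)$ clauses. The lemma follows from $Q\le N/Q$. □

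*Proof (Theorem 1).* Combine Propositions 2 and 3 with Lemma 2, using $d=\log N$. The reduction runs in polynomial time, and there is an absolute integer constant $C$ such that:

- $f$ has at most $H^{e+C}$ variables;
- if $F_0$ is satisfiable, then $\mathtt{dnf}(f)\le H^{m-e+C}$ with probability at least $9/10$;
- if $F_0$ is unsatisfiable, then $\mathtt{dnf}(f)>H^{m-10}$.

Let $C'=(c+1)(C+2)$. Choose $m$ so large that $\mu=m/(c+1)$ satisfies $\eta\mu\ge C'+11$, and let $e=\lfloor\mu\rfloor$. Then $7\le e\le m/2$.

Add dummy variables to $f$ until there are $n=H^{e+C+2}$. This does not change $\mathtt{dnf}(f)$. We have $H^{\mu+C+1}\le n\le H^{\mu+C+2}$. For $k=\lceil n^c\rceil$ it follows that

$$k\ge H^{c\mu+C+1}\ge H^{m-e+C},\qquad N\le nk\le2H^{m+C'},\qquad k\,n^{1-\eta}\le2H^{m+C'-\eta\mu}\le H^{m-10}.$$

The first and third estimates give statements 2 and 3. The second gives statement 1, because $C'/m\le\eta/2$ and $N_0\le N\le N_0(\log N_0)^{\mathcal O(1)}$. □

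*Proof (Corollary 1).* Given $F_0$, apply Theorem 1 and write down the truth table of $f$. Run the assumed algorithm up to its time bound. Accept iff it returns a correct formula with at most $kn^{1-\eta}$ terms. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with constant probability. Since $n\le N_0^{(1+\eta)/2}$ and $(nk)^{1-\eta}\le N_0^{1-\eta^2}$, the time is $2^{o(N_0)}$. □

*Proof (Theorem 2).* Suppose such a learner exists. Let $\omega=\max\{1/2,1/(2c)\}<1$, and choose $0<\eta'<\eta$ with $\omega(1+\eta')<1$. Apply Theorem 1 with exponent $\max\{c,1\}$ and with $\eta'$. Denote the number of variables of $f$ by $\nu$ and the term bound by $k_0$.

Put $n=2^{\nu+2}$ if $c\ge1$, and $n=2^{\lceil(\nu+2)^{1/c}\rceil}$ if $c<1$. For large $\nu$, both cases give

$$n\ge2^{\nu+2},\qquad k_0\le k\le2k_0,\qquad\lambda\le2\nu,\qquad\log n=\mathcal O((\nu k_0)^\omega).$$

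Regard $f$ as a function of $n$ variables. With its truth table on the first $\nu$ variables we can answer all queries and generate all samples. Run the learner up to its time bound, and substitute random values for the other $n-\nu$ variables in its output. Accept iff the result has at most $k_0\nu^{1-\eta'}$ terms and equals $f$ on $\{0,1\}^\nu$.

An unsatisfiable $F_0$ is never accepted. If $F_0$ is satisfiable, then with probability at least $\frac9{10}\cdot\frac23$ the learner outputs a hypothesis with error at most $1/n$ and with at most

$$k\lambda^{1-\eta}\le4k_0\nu^{1-\eta}\le k_0\nu^{1-\eta'}$$

terms. After the substitution, the expected number of errors on $\{0,1\}^\nu$ is at most $2^\nu/n\le1/4$. So there is no error with probability at least $3/4$, and we accept with constant probability.

The total time is polynomial in $n$ and $2^{(4\nu k_0)^{1-\eta}}$. Since $\nu k_0\le N_0^{1+\eta'}$, both are $2^{o(N_0)}$. A constant number of repetitions contradicts randomized ETH. □

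## 7 Matching Learners for log-term DNF Formulas

We return to the model of [22]. Positive samples are drawn from a $q$-bounded distribution $D$ conditioned on $\mathtt{sat}(\varphi)$, which we denote by $D^+$. A hypothesis $h$ without false positives has relative error $D^+(h^{-1}(0))$.

**Theorem 3.** *There are two learners for $k$-term DNF formulas that use $\mathrm{poly}(2^k,q,1/\varepsilon,\log n)$ positive samples from a $q$-bounded distribution, never produce false positives, and achieve relative error at most $\varepsilon$ with probability at least $2/3$.*

*a) The first asks no queries, outputs at most $k$ terms, and runs in time $(n2^kq/\varepsilon)^{\mathcal O(k)}$.*

*b) The second asks membership queries, outputs at most $\lceil k\ln(2/\varepsilon)\rceil$ terms, and runs in time $\mathrm{poly}(n,2^k,q,1/\varepsilon)$.*

The learners combine the $k$-CNF approximation used in [22], universal sets as in [6], and candidates built from the common literals of samples as in [9]. For assignments $x,y$ let $M_{xy}$ be the conjunction of the literals true in both.

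**Lemma 3.** *For every maximal implicant $M$ of a $k$-term DNF formula $\varphi$ there is a set $W$ of at most $k$ variables outside $M$ with the following property. If $x,y\in\mathtt{sat}(M)$ differ on all of $W$, then deleting any literal of $M$ from $M_{xy}$ gives a monomial that is not an implicant of $\varphi$.*

*Proof.* Join each term of $\varphi$ to its variables that do not occur in $M$. Take a maximum matching in this bipartite graph, and let $W$ be the set of matched variables. By König's theorem, some vertex cover consists of one end of every matching edge. Let $W_0\subseteq W$ be its set of variables. Terms outside the cover use only variables of $M$ and of $W_0$. Terms in the cover are matched to distinct variables of $W\setminus W_0$.

Let $l$ be a literal of $M$. By maximality, some $z\notin\mathtt{sat}(\varphi)$ satisfies all other literals of $M$. Keep $z$ on the variables of $M$ and on $W_0$. Set each variable of $W\setminus W_0$ so that it falsifies its matched term, and set all remaining variables as in $x$. The result falsifies every term of $\varphi$ and satisfies all literals of $M_{xy}$ other than $l$. □

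*Proof (Theorem 3).* We may assume that all terms of $\varphi$ are maximal. Call a term $M$ *large* if $D^+(\mathtt{sat}(M))\ge\varepsilon/(8k)$, and put $\alpha=\varepsilon/(8kq)$. For large $M$, the distribution $D^+$ is pointwise at least $\alpha$ times the uniform distribution on $\mathtt{sat}(M)$.

We first need a check for monomials that accepts only implicants of $\varphi$, and accepts every implicant of a large term.

For a), let $\psi$ be the conjunction of all non-tautological clauses with at most $k$ literals that are consistent with a sample. Since $\varphi$ is equivalent to a $k$-CNF formula, $\mathtt{sat}(\psi)\subseteq\mathtt{sat}(\varphi)$ always holds. Accept a monomial iff it shares a literal with every clause of $\psi$. A clause that shares no literal with some large term is falsified by a sample with probability at least $\alpha2^{-k}$. Thus $\lceil\alpha^{-1}2^k\ln(10(2n+1)^k)\rceil$ samples eliminate all such clauses with probability at least $9/10$.

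For b), construct in time $\mathrm{poly}(n,2^k)$ a set of assignments that exhibits every pattern on every set of at most $k$ variables [23]. Overwrite each assignment with the literals of the monomial, query the results, and accept iff all answers are 1. If the monomial is not an implicant, some of its satisfying assignments falsifies $\varphi$, and at most $k$ of the values witness this. Hence the check accepts exactly the implicants.

Now draw $K=\lceil\alpha^{-2}2^k\ln(10k)\rceil$ pairs $x,y$ of samples. For each pair, form the conjunction of those literals of $M_{xy}$ whose individual deletion makes the check reject. Keep it as a candidate if the check accepts it. All candidates are implicants. By Lemma 3, a pair yields a given large term with probability at least $\alpha^22^{-k}$. So all large terms become candidates with probability at least $9/10$.

Draw $\mathcal O(K/\varepsilon^2)$ further samples. With probability at least $9/10$, they estimate the error of every disjunction of candidates within $\varepsilon/8$. The large terms then leave at most an $\varepsilon/4$-fraction of these samples uncovered.

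For a), choose the best set of at most $k$ candidates by exhaustive search. For b), choose candidates greedily. After $\lceil k\ln(2/\varepsilon)\rceil$ steps the uncovered fraction is at most $\varepsilon/4+\varepsilon/2$. In both cases the relative error is below $\varepsilon$. The time bounds follow by counting the clauses, the queries and the subsets of candidates. □

## 8 Conclusions

Assuming randomized ETH, the cost of learning log-term DNF formulas to error $1/n$ with membership queries jumps at quadratic hypothesis size. With $\mathcal O(\log^2n)$ terms it is polynomial. With $(\log n)^{2-\eta}$ terms it is almost that of exhaustive search.

Three questions remain. Our bounds lose arbitrarily small powers, and we do not know whether $o(\log^2n)$ terms can be achieved in polynomial time. The lower bound uses inverse polynomial error and says nothing about constant $\varepsilon$. Finally, the polynomial-time learner needs membership queries. Removing them would give a polynomial-time algorithm for learning arbitrary functions of $\log\log n$ unknown variables from uniform samples.

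## References

1. Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A.R., Pitassi, T.: The complexity of properly learning simple concept classes. J. Comput. Syst. Sci. 74(1) (2008)
2. Allender, E., Hellerstein, L., McCabe, P., Pitassi, T., Saks, M.: Minimizing disjunctive normal form formulas and AC⁰ circuits given a truth table. SIAM J. Comput. 38(1) (2008)
3. Alman, J., Nadimpalli, S., Patel, S., Servedio, R.A.: Faster exact learning of k-term DNFs with membership and equivalence queries. arXiv:2507.20336 (2025)
4. Angluin, D.: Queries and concept learning. Machine Learning 2(4) (1988)
5. Ben-Sasson, E.: Size-space tradeoffs for resolution. SIAM J. Comput. 38(6) (2009)
6. Blum, A., Rudich, S.: Fast learning of k-term DNF formulas with queries. J. Comput. Syst. Sci. 51(3) (1995)
7. Bshouty, N.H., Goldman, S.A., Hancock, T.R., Matar, S.: Asking questions to minimize errors. J. Comput. Syst. Sci. 52(2) (1996)
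8. Cook, S.A.: Short propositional formulas represent nondeterministic computations. Inform. Process. Lett. 26(5) (1988)
9. De, A., Diakonikolas, I., Servedio, R.A.: Learning from satisfying assignments. In: Proc. SODA (2015)
10. Dinur, I.: The PCP theorem by gap amplification. J. ACM 54(3) (2007)
11. Feldman, V.: Hardness of approximate two-level logic minimization and PAC learning with membership queries. In: Proc. STOC (2006)
12. Gurevich, Y., Shelah, S.: Nearly linear time. In: Logic at Botik, LNCS 363 (1989)
13. Guruswami, V., Ren, X.: Almost optimal FPT inapproximability for k-SetCover. Preprint (2026). Cited from memory, for attribution only.
14. Guruswami, V., Umans, C., Vadhan, S.: Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM 56(4) (2009)
15. Hellerstein, L., Raghavan, V.: Exact learning of DNF formulas using DNF hypotheses. J. Comput. Syst. Sci. 70(4) (2005)
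16. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63(4) (2001)
17. Kalev, I., Ta-Shma, A.: Unbalanced expanders from multiplicity codes. In: Proc. RANDOM (2022)
18. Kedlaya, K.S., Umans, C.: Fast polynomial factorization and modular composition. SIAM J. Comput. 40(6) (2011)
19. Khot, S., Saket, R.: Hardness of minimizing and learning DNF expressions. In: Proc. FOCS (2008)
20. Koch, C., Strassle, C., Tan, L.-Y.: Superpolynomial lower bounds for decision tree learning and testing. arXiv:2210.06375 (2022)
21. Kopparty, S.: List-decoding multiplicity codes. Theory of Computing 11 (2015)
22. Liśkiewicz, M., Lutter, M., Reischuk, R.: Proper learning of k-term DNF formulas from satisfying assignments. ECCC Report No. 114 (2017)
23. Naor, M., Schulman, L.J., Srinivasan, A.: Splitters and near-optimal derandomization. In: Proc. FOCS (1995)
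24. Pitt, L., Valiant, L.G.: Computational limitations on learning from examples. J. ACM 35(4) (1988)
25. Sudan, M., Trevisan, L., Vadhan, S.: Pseudorandom generators without the XOR lemma. J. Comput. Syst. Sci. 62(2) (2001)
26. Valiant, L.G.: A theory of the learnable. Commun. ACM 27(11) (1984)
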